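# Fair Contrastive Learning Against Every Adversary with Optimally Few Annotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial fair contrastive learning aims to hide a sensitive attribute from every downstream classifier when few images can be annotated with that attribute. Its existing convergence guarantee covers a restricted discriminator fitted to the annotated images. We ask: *how many annotations are needed to train against the best of all discriminators on the entire dataset?* We consider encoders released with Gaussian noise and allow annotations to be requested during training. For $K$ groups, an expected $3K+1$ annotations give unbiased estimates of the optimal adversary's value, gradient and Hessian, without learning a discriminator. The resulting algorithm descends to an $\epsilon$-stationary point with $\widetilde O(K\epsilon^{-3})$ annotations. This bound does not depend on the dataset size, representation dimension or number of parameters. We prove that the exponent $3$ is optimal, even with unlimited computation. If the annotated images are instead chosen at random, constant accuracy can require $n^{0.99}$ of the $n$ images.

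## 1 Introduction

Self-supervised contrastive learning turns unlabeled images into an encoder that is reused for many tasks. If the encoder retains a sensitive attribute, any later classifier may exploit it. Since these classifiers are unknown during pretraining, a fairness guarantee should cover all of them.

Qi, Hu, Lin and Yang [1] approach this problem through the game

$$\min_w\max_{w'}\;F_{\rm GCL}(w)+\alpha F_{\rm fair}(w,w').\tag{1}$$

Here $F_{\rm GCL}$ is the global contrastive loss on $n$ images, and $F_{\rm fair}$ is the log-likelihood of a discriminator on $k\ll n$ annotated images. They justify (1) using an unrestricted discriminator. They prove an $O(\epsilon^{-4})$ rate for their algorithm, SoFCLR, under a restricted secant inequality in $w'$.

These two results concern different adversaries. Consider a two-layer discriminator with both weight matrices zero and output biases equal to the log group frequencies. This is a critical point in $w'$ for every encoder. The secant inequality would make it a global maximizer, so the regularizer would be constant in $w$.

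*Can we provably train against the unrestricted adversary itself, with few annotations?* There are two obstacles. General non-convex non-concave games require exponentially many queries [2]. Moreover, the optimal discriminator can encode all $n$ attributes, so learning it can require $\Omega(n)$ annotations.

We avoid both by sampling the effect of this discriminator on the encoder. Perturb the embedding of an anchor image, and draw neighbors from a softmax over the unlabeled data. Annotate neighbors until one shares the anchor's attribute. Contrasting this neighbor with an unconditioned one gives an unbiased gradient. Our contributions are as follows.

1. We give unbiased estimators for the unrestricted adversary at a cost of $O(K)$ annotations (Theorem 1).
2. We train against it with $\widetilde O(K\epsilon^{-3})$ annotations, with no assumption on how attributes depend on images (Theorem 2).
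3. We prove a matching lower bound in $\epsilon$, up to logarithms (Theorem 3), and a nearly linear lower bound for random annotation (Theorem 4).

**Table 1.** Comparison with earlier guarantees. The noise level is $\sigma$.

| Work | Adversary | Annotations | Guarantee |
|---|---|---|---|
| SoFCLR [1] | Satisfies a secant inequality | Fixed set | Stationarity of the empirical game |
| Gitiaux–Rangwala [3] | Unrestricted | $e^{1/\sigma^2}\epsilon^{-2}$, random | Certificate |
| FARE [4] | Unrestricted | Grows with the number of encoder outputs | Certificate |
| FRG [5] | Unrestricted, given by an oracle | Random | Certificate |
| This work | Unrestricted | $\mathrm{poly}(1/\sigma)\,\widetilde O(\epsilon^{-3})$, adaptive | Descent, stationarity and certificate |

## 2 Related Work

**Fair Representation Learning.** The closest work on unrestricted adversaries is [3], from which we take the Gaussian release. It estimates group densities from annotated examples, and its error bound is exponential in $1/\sigma^2$. FARE [4] restricts the encoder to finitely many outputs. FRG [5] assumes access to an optimal adversary. Other methods replace the adversary by a variational bound [6] or by matching each group to a target distribution [7].

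**Active Estimation.** Adaptive labels have been used to audit a given classifier [8] and to estimate mutual information for discrete features [9]. Blum and Hu [10] show that estimating a learner's accuracy can need far fewer labels than running it. Here we estimate derivatives of an optimal adversary along an entire training path.

**Techniques.** Derivatives of Gaussian mutual information are classically expressed through posterior moments [11, 12]. The exchangeability of posterior samples that we use is known as the Nishimori identity. Our value estimator is inverse binomial sampling [13]. The outer loop combines SPIDER [14] with Hessian-based gradient tracking [15].

The exponent $3$ is known for stochastic gradient oracles [16]. Oracle lower bounds also use stages with weakly signaled sign vectors; see the instance of Peng et al. used in [17, Section 5]. Those bounds restrict access to the objective. In ours, the algorithm knows all images and the architecture and may annotate any image. One component of our construction is a hidden shift in the style of Simon [18].

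## 3 Preliminaries

**Notations.** The pool consists of images $x_1,\dots,x_n$ with arbitrary hidden attributes $a_i\in\{1,\dots,K\}$, where $K\ge2$. An *annotation* reveals one chosen $a_i$. The encoder $E_w(x)\in\mathbb R^d$ has unit norm and is twice continuously differentiable in $w$. Write

$$e_i=E_w(x_i),\qquad R(x,x')=E_w(x)^\top E_w(x'),\qquad R_{ij}=e_i^\top e_j.$$

Gradients are in $w$ unless indicated otherwise. Matrix norms are operator norms.

Let $\mathcal A,\mathcal A'$ be random augmentations from a finite set, and let $\mathcal S_i^-$ contain the views of all images except $x_i$. Up to a constant, the loss in [1] is

$$F_{\rm GCL}(w)=-\mathbb E\,R(\mathcal A x_i,\mathcal A'x_i)+\frac\tau n\sum_i\log\Big(\epsilon_0+\mathbb E_{\mathcal A,\,\tilde x\sim\mathcal S_i^-}\,e^{R(\mathcal Ax_i,\tilde x)/\tau}\Big),$$

where $\tau>0$ and $\epsilon_0\ge0$. It needs no annotations, and its range has length at most $4$.

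## 4 The Formulation and Justification

For a uniform index $i$, let $A=a_i$ and release

$$Z=e_i+\sigma\xi,\qquad \xi\sim N(0,I_d).$$

Some randomization is needed, since distinct deterministic embeddings reveal every attribute to an unrestricted adversary. The noise changes a unit-norm linear prediction of margin $\mu$ with probability at most $e^{-\mu^2/(2\sigma^2)}$, in any dimension.

We study (1) with the maximum taken over all measurable discriminators and evaluated on all $n$ images:

$$\Phi(w)=F_{\rm GCL}(w)+\alpha\sup_D\mathbb E\log D(Z)_A.$$

Let $I(w)=H(A)-H(A\mid Z)$, and let $\nu_a>0$ be the fraction of images in group $a$.

**Proposition 1.** *We have $\Phi=F_{\rm GCL}+\alpha I-\alpha H(A)$. For every measurable $c:\mathbb R^d\to[0,1]$ and all groups $a,b$,*

$$\big|\mathbb E[c(Z)\mid A=a]-\mathbb E[c(Z)\mid A=b]\big|\le\sqrt{\tfrac12(\nu_a^{-1}+\nu_b^{-1})\,I(w)}.$$

**Remark:** This standard fact shows that $I(w)$ controls demographic parity for all downstream classifiers at once.

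**Definition 1.** Given an initial point $w_0$, a point $w$ is an *$\epsilon$-solution* if $\|\nabla\Phi(w)\|\le\epsilon$ and $\Phi(w)\le\Phi(w_0)+\epsilon$.

The second condition rules out reaching stationarity by making the objective worse.

## 5 Stochastic Algorithm and Analysis

### 5.1 Algorithm Design

The posterior of the image index given $Z=z$ is

$$\pi_j(z)=\frac{\exp(z^\top e_j/\sigma^2)}{\sum_l\exp(z^\top e_l/\sigma^2)}.$$

It can be computed without annotations. A **probe** at $w$ has three steps.

1. Draw a uniform anchor $i_0$, annotate it, and set $z=e_{i_0}+\sigma\xi$.
2. Draw $i_1,i_2,i_3$ independently from $\pi(z)$, without annotating them.
3. Draw and annotate further indices from $\pi(z)$ until three have the anchor's attribute. Call them $i_1^+,i_2^+,i_3^+$, and put $i_0^+=i_0$.

All draws are with replacement and may return the anchor. Let $N$ count the draws in step 3 up to and including the first match. Abbreviate $r_{kl}=R_{i_ki_l}$ and $r^+_{kl}=R_{i^+_ki^+_l}$. Holding the indices fixed when differentiating, define

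$$Q=\nabla^2r_{01}+\sigma^{-2}\,\nabla r_{01}\,\nabla(r_{01}-r_{02}-r_{12}+r_{23})^\top,$$

and define $Q^+$ in the same way from $r^+$. The probe returns

$$\hat h=\sum_{j=1}^{N-1}\frac1j,\qquad g=\frac{\nabla r_{01}^+-\nabla r_{01}}{2\sigma^2},\qquad M=\frac{Q^+-Q}{2\sigma^2}.$$

**Theorem 1.** *For every pool, attribute assignment and $w$, a probe uses at most $3K+1$ annotations in expectation, and*

$$\mathbb E\hat h=H(A\mid Z),\qquad \mathbb Eg=\nabla I(w),\qquad \mathbb EM=\nabla^2I(w).$$

**Remark:** The gradient against the optimal adversary is thus an average of ordinary triplet gradients. The cost does not depend on group imbalance. An attribute with posterior probability $p$ takes $1/p$ draws on average to match, but it is the anchor's attribute only with probability $p$.

> **Algorithm 1.** For $t=0,1,\dots,\lfloor T\rfloor$:
>
> 1. If $q$ divides $t$, let $u_t$ be the average of $\alpha g$ over $q$ probes at $w_t$.
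> 2. Otherwise, run one probe at a uniform point of the segment $[w_{t-1},w_t]$, and set $u_t=u_{t-1}+\alpha M(w_t-w_{t-1})$.
> 3. Set $v_t=\nabla F_{\rm GCL}(w_t)+u_t$. If $\|v_t\|\le3\epsilon/4$, return $w_t$.
> 4. Set $w_{t+1}=w_t-\eta v_t/\|v_t\|$.

### 5.2 Convergence Analysis

**Assumption 1.** For any two images or views and all $w$, $\|\nabla R\|\le G_1$ and $\|\nabla^2R\|\le G_2$.

Define

$$V_1=\frac{\alpha G_1}{\sigma^2},\quad V_2=\alpha\Big(\frac{G_2}{\sigma^2}+\frac{4G_1^2}{\sigma^4}\Big),\quad L=V_2+2G_2+\frac{G_1^2}\tau,\quad\Delta=4+\alpha\log K.$$

**Theorem 2.** *Suppose Assumption 1 holds, $0<\epsilon\le V_1$ and $0<\delta\le1/2$. Set*

$$\ell=\log\Big(\frac2\delta\Big(1+\frac{4\Delta L}{V_1\epsilon}\Big)\Big),\quad q=\Big\lceil\frac{256V_1^2\ell}{\epsilon^2}\Big\rceil,\quad\eta=\min\Big\{\frac\epsilon{4L},\frac{V_1}{qV_2}\Big\},\quad T=\frac{4\Delta}{\eta\epsilon}.$$

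*With probability at least $1-\delta$, Algorithm 1 decreases $\Phi$ at every step and returns an $\epsilon$-solution $\hat w$. Its expected number of annotations is*

$$O\Big(K\Big[\frac{\Delta V_1V_2\,\ell}{\epsilon^3}+\frac{\Delta L+V_1^2\ell}{\epsilon^2}\Big]\Big).$$

**Remark:** The bound is polynomial in $1/\sigma$ and $1/\tau$. The architecture enters only through $G_1$ and $G_2$. Each iteration embeds the whole pool, so the algorithm makes $\widetilde O(\epsilon^{-3})$ passes over the unlabeled data. At constant batch size, the bound of [1] corresponds to $O(\epsilon^{-4})$ passes.

**Corollary 1.** *Let $0<\epsilon\le1$ and $m=C\epsilon^{-2}\log^2(2K)\log(2/\delta)$, where $C$ is a large absolute constant.*

*(a) On the success event of Theorem 2, $I(\hat w)\le I(w_0)+4/\alpha$.*

*(b) For any $w$ and $\sigma$, an expected $O(Km)$ annotations estimate $I(w)$ within $\epsilon$ with probability $1-\delta$.*

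*(c) Suppose the pool is an i.i.d. sample of size $n\ge m$, independent of $w$. With probability $1-\delta$, the population value of $H(A\mid Z)$ is at least its pool value minus $\epsilon$.*

**Remark:** By (b) and (c), a held-out unlabeled pool gives a certificate that is valid on new images. A small $I(w_0)$ can be arranged without annotations. Use the encoder $(\cos\theta,\sin\theta\,E_w(x))$ with a trainable $\theta$, and start at small $\theta$, where $I\le\sin^2\theta/(2\sigma^2)$.

The proofs are in Appendices A and B.

## 6 Lower Bounds

In this section $K=2$, $\alpha=\tau=1$, and the only augmentation is the identity. Algorithms may be randomized and have unlimited computation. They know everything except the attributes.

**Theorem 3.** *For every sufficiently small $\epsilon$, there are a pool, an encoder, a noise level and an initial point with $G_1,G_2,1/\sigma\le\operatorname{polylog}(1/\epsilon)$ and the following property. Any algorithm that finds an $\epsilon$-solution with probability at least $1/2$ on every attribute assignment uses, on some assignment,*

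$$\Omega\big(\epsilon^{-3}/\log^{18}(1/\epsilon)\big)$$

*annotations in expectation.*

**Remark:** On these instances Theorem 2 gives $\widetilde O(\epsilon^{-3})$, so the annotation complexity is $\widetilde\Theta(\epsilon^{-3})$.

**Theorem 4.** *For every even $m\ge2$, there is $\epsilon_m>0$ such that the following holds as $n\to\infty$ through multiples of $2m$. There are a noise level and a one-parameter encoder on $n$ images with $V_1,V_2,L=O_m(1)$. Given the attributes of a uniformly random set of $o(n^{1-1/m})$ images, every algorithm fails to find an $\epsilon_m$-stationary point with probability at least $1/2-o(1)$ on some assignment.*

**Remark:** Algorithm 1 solves these instances with $O_m(1)$ annotations. The separation comes entirely from the ability to choose the annotated images.

The proofs are in Appendices C and D.

## 7 Conclusions

Fair contrastive learning against an unrestricted adversary has annotation complexity $\widetilde\Theta(\epsilon^{-3})$, whereas random annotation can require nearly linearly many images. The results concern noisy releases and do not give global optimality. Theorem 3 uses both conditions in Definition 1. We have not evaluated the algorithm experimentally. Replacing its full passes over the pool by mini-batch updates remains open.

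## A Fairness Verification and the Estimators

### A.1 Proof of Proposition 1

Gibbs' inequality shows that the optimal discriminator is $D(z)_a=\Pr(A=a\mid Z=z)$, with value $-H(A\mid Z)$. Let $d_a$ be the total variation distance between the laws of $Z\mid A=a$ and $Z$. Pinsker's inequality gives $I\ge2\sum_a\nu_ad_a^2$. The parity gap is at most $d_a+d_b$, and Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $p_i$ be the density of $N(e_i,\sigma^2I_d)$. For a nonempty index set $S$, put $P_S=\sum_{i\in S}p_i$, and let $h_S$ be the differential entropy of $P_S/|S|$.

Under $\mathbb E_S$, draw $i_0$ uniformly from $S$, then $z\sim p_{i_0}$, and then $i_1,i_2,i_3$ independently from $(p_i(z)/P_S(z))_{i\in S}$. By Bayes' rule, all four indices are i.i.d. given $z$.

**Lemma 1.** *For any array $(f_{ij})$ that does not depend on $w$,*

$$\nabla h_S=-\frac{\mathbb E_S\nabla r_{01}}{2\sigma^2},\qquad\nabla\,\mathbb E_Sf_{i_0i_1}=\sigma^{-2}\,\mathbb E_S\big[f_{i_0i_1}\nabla(r_{01}-r_{02}-r_{12}+r_{23})\big].$$

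*Proof.* In this proof let $\pi_i=p_i/P_S$ and $\bar e=\sum_i\pi_ie_i$. A dot denotes a directional derivative in $w$. Then

$$\dot p_i=-\dot e_i^\top\nabla_zp_i,\qquad\nabla_z\log P_S=\frac{\bar e-z}{\sigma^2},\qquad\nabla_z\pi_i=\frac{\pi_i(e_i-\bar e)}{\sigma^2}.$$

Gaussian tails justify differentiating under the integral and integrating by parts. Thus

$$\dot h_S=-\frac1{|S|}\sum_i\int\dot p_i\log P_S=-\sigma^{-2}\,\mathbb E_S\,\dot e_{i_0}^\top(e_{i_1}-z).$$

The $z$ term vanishes because $\mathbb E[z\mid i_0]=e_{i_0}$ and $\dot e_i^\top e_i=0$. Exchanging $i_0$ and $i_1$ gives the first identity.

Next, $\mathbb E_Sf_{i_0i_1}=|S|^{-1}\sum_{i,j}f_{ij}\int p_ip_j/P_S$. The derivative of the integrand is $\dot p_i\pi_j+\dot p_j\pi_i-\sum_l\dot p_l\pi_i\pi_j$. Integration by parts replaces it by $\sigma^{-2}P_S\pi_i\pi_j$ times

$$\dot e_i^\top(e_j-\bar e)+\dot e_j^\top(e_i-\bar e)-\sum_l\pi_l\,\dot e_l^\top(e_i+e_j-2\bar e).$$

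This expression equals $\dot R_{ij}-\sum_l\pi_l(\dot R_{il}+\dot R_{jl})+\sum_{l,l'}\pi_l\pi_{l'}\dot R_{ll'}$, which proves the second identity. ∎

Let $S_a$ be group $a$, so that $I=h_{[n]}-\sum_a\nu_ah_{S_a}$. In a probe, $(i_0,\dots,i_3)$ has the law associated with $[n]$. Given $a_{i_0}=a$, the tuple $(i_0^+,\dots,i_3^+)$ has the law associated with $S_a$. The first identity gives $\mathbb Eg=\nabla I$. Differentiating again with the product rule and the second identity gives $\mathbb EM=\nabla^2I$.

Let $D_a(z)=\Pr(A=a\mid Z=z)$. Given $z$ and the anchor's attribute $A$, the variable $N$ is geometric with parameter $D_A(z)$. Hence

$$\mathbb EN=\mathbb E_z\sum_{a:\,S_a\ne\emptyset}\frac{D_a(z)}{D_a(z)}\le K.$$

The expected cost is $1+3\,\mathbb EN\le3K+1$. Finally,

$$\mathbb E[\hat h\mid z,A]=\sum_{j\ge1}\frac{(1-D_A(z))^j}j=-\log D_A(z).\qquad∎$$

## B Convergence Analysis of Algorithm 1

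We use the following inequality [19, Theorem 3.5]. If a martingale in a Hilbert space starts at zero and has increments of norm at most $c_j$, then its norm ever reaches $x$ with probability at most $2\exp(-x^2/(2\sum_jc_j^2))$.

### B.1 Proof of Theorem 2

Every probe satisfies $\|\alpha g\|\le V_1$ and $\|\alpha M\|\le V_2$. The Hessian of each logarithmic term of $F_{\rm GCL}$ is a weighted mean of Hessians of $R$, plus $1/\tau$ times a covariance of gradients of $R$. Therefore $\|\nabla^2F_{\rm GCL}\|\le2G_2+G_1^2/\tau$, and $\Phi$ is $L$-smooth. Its range has length at most $\Delta$.

Divide the run into epochs of $q$ iterations. By Theorem 1 and the fundamental theorem of calculus, the errors $u_t-\alpha\nabla I(w_t)$ within an epoch are partial sums of martingale differences. The first $q$ differences have norm at most $2V_1/q$. Fewer than $q$ others follow, each of norm at most $2V_2\eta\le2V_1/q$. Thus

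$$\sum_jc_j^2\le\frac{8V_1^2}q\le\frac{\epsilon^2}{32\ell}.$$

The error reaches $\epsilon/4$ in a given epoch with probability at most $2e^{-\ell}$. Since $q\eta\ge V_1/L$, there are at most $1+4\Delta L/(V_1\epsilon)$ epochs. With probability at least $1-\delta$, we therefore have $\|v_t-\nabla\Phi(w_t)\|\le\epsilon/4$ throughout.

On this event a returned point is $\epsilon$-stationary, and every step satisfies

$$\Phi(w_{t+1})-\Phi(w_t)\le-\eta\Big(\|v_t\|-\frac\epsilon4\Big)+\frac{L\eta^2}2\le-\frac{\eta\epsilon}4.$$

At most $T$ such steps are possible, so the algorithm returns within the loop. Every run uses at most $q+2T$ probes, and

$$T\le\frac{16\Delta L}{\epsilon^2}+\frac{4\Delta qV_2}{V_1\epsilon}.$$

Each probe has conditional expected cost at most $3K+1$, which gives the stated bound. ∎

### B.2 Proof of Corollary 1

Part (a) follows from $\Phi(\hat w)\le\Phi(w_0)$ and the range of $F_{\rm GCL}$.

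For (b), note that $0\le\hat h\le1+\log N$. Hence $\mathbb Ee^{\hat h}\le eK$, and $\hat h$ has subexponential norm $O(\log2K)$. By Bernstein's inequality, $O(m)$ probes estimate $H(A\mid Z)$ within $\epsilon/2$ with probability $1-\delta/2$. The same procedure with uniform draws in place of $\pi(z)$ estimates $H(A)$.

For (c), let $D^*$ be the optimal discriminator for the population. The pool's conditional entropy is at most the average of the i.i.d. variables

$$Y_i=-\mathbb E_\xi\log D^*(e_i+\sigma\xi)_{a_i}\ge0.$$

Their mean is the population conditional entropy. Jensen's inequality gives $\mathbb Ee^{Y_i}\le K$, so Bernstein's inequality applies again. ∎

## C Separated Blocks and Random Annotation

### C.1 Two tools

**Lemma 2.** *Suppose that, near $w$, the pool is partitioned into blocks with $R_{ij}=0$ across blocks. Let $H_B$ be the value of $H(A\mid Z)$ for the pool $B$. Put $\bar H=\sum_B|B|H_B/n$ and $\zeta=ne^{-1/(4\sigma^2)}$. Then*

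$$|H(A\mid Z)-\bar H|\le\zeta,\qquad\|\nabla H(A\mid Z)-\nabla\bar H\|\le2G_1\zeta/\sigma^2.$$

*Proof.* Across blocks, $\int\sqrt{p_ip_j}=e^{-1/(4\sigma^2)}$. Let $B$ be the anchor's block. Since $\bar H=H(A\mid Z,B)$ and $\log(1+x)\le\sqrt x$,

$$0\le H(A\mid Z)-\bar H\le H(B\mid Z)\le\mathbb E\sum_{j\notin B}\sqrt{p_j(z)/p_{i_0}(z)}\le\zeta.$$

Also $p_ip_j/P_S\le\sqrt{p_ip_j}$ for $i,j\in S$. Thus each of $i_1,i_1^+$ leaves $B$ with probability at most $\zeta$. When it does, redraw it conditionally on lying in $B$. This produces the gradient estimator for the pool $B$, so Theorem 1 gives the second bound. ∎

A two-image block with equal attributes has $H_B=0$. With different attributes and similarity $1-\sigma^2\lambda$, it has

$$H_B=h(\lambda):=\mathbb E_{\xi\sim N(0,1)}\log\big(1+e^{-\lambda-\sqrt{2\lambda}\,\xi}\big).$$

The function $h$ is smooth on $(0,\infty)$, with $h(0+)=\log2$ and $h(\lambda)\le e^{-\lambda/4}$. Theorem 1, with $\lambda$ as the parameter, gives $h'=-\frac12\Pr(i_1\ne i_0)\in[-\frac12,0)$ and $|h''|\le4$.

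### C.2 Proof of Theorem 4

Use attributes $\pm1$ and $\sigma=1/n$. Divide half of the pool into cells of size $m$. Divide the other half into pairs with known opposite attributes. Draw a uniform sign $b$. Independently in each cell, draw attributes uniformly subject to having product $b$.

Different blocks are orthogonal. Similarities are $1-\sigma^2(2+\cos w)$ within pairs and $1-\sigma^2\lambda(w)$ within cells, where $\lambda(w)=\lambda_0+\lambda_1\sin w$. A block of similarity $R$ is realized by the vectors $\sqrt R\,\mathbf b_B+\sqrt{1-R}\,\mathbf b_x$, with all $\mathbf b$'s orthonormal. Thus $G_1,G_2=O_m(\sigma^2)$ and $V_1,V_2,L=O_m(1)$.

Let $H_{\mathbf a}(\lambda)$ be the conditional entropy of a cell with attributes $\mathbf a$. It is smooth for $\lambda>0$ and does not depend on $\sigma$. Its mean given $b$ is $J_0+bJ_1$, where, for uniform $\mathbf a$,

$$J_0=\mathbb EH_{\mathbf a},\qquad J_1=\mathbb E[a_1\cdots a_mH_{\mathbf a}].$$

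We have $J_1(\infty)=0$. With $h_2$ denoting binary entropy,

$$J_1(0+)=2^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mjh_2(j/m).$$

This finite difference is nonzero by the mean value theorem, because $h_2^{(m)}(p)=-(m-2)!\,(p^{1-m}+(1-p)^{1-m})<0$. We can therefore choose $0<\lambda_1<\lambda_0$ so that $J_1'\ne0$ on the range of $\lambda(w)$.

Apply Lemma 2, the bound $|F_{\rm GCL}'|\le2G_1$, and the law of large numbers for the finitely many cell patterns. They show that $\Phi'(w)$ converges in probability, uniformly in $w$, to

$$f_b(w)=-\tfrac12(J_0'+bJ_1')(\lambda(w))\,\lambda_1\cos w+\tfrac12h'(2+\cos w)\sin w.$$

If $f_+(w)=f_-(w)=0$, subtraction gives $\cos w=0$. The last term is then nonzero, a contradiction. By continuity and periodicity, $\max_b|f_b(w)|\ge2\epsilon_m$ for some $\epsilon_m>0$. Hence, with probability $1-o(1)$, any $\epsilon_m$-stationary point determines $b$.

A random set of $k=o(n^{1-1/m})$ images contains a whole cell with probability at most $n(k/n)^m=o(1)$. If it contains none, its attributes are independent of $b$. The average success probability is therefore at most $1/2+o(1)$. ∎

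## D Proof of Theorem 3

We hide $T$ keys in the attributes. Every solution must recover a quarter of them, and $T^3$ annotations do not suffice to do so.

Let $T$ be a large integer, $r=\lceil8\log_2T\rceil$ and $\sigma^{-2}=r^3$. All implicit constants are absolute. Write $w=(v_1,\dots,v_T)$ with $v_t\in\mathbb R^r$, and take $w_0=0$. The keys $s_1,\dots,s_T$ are independent and uniform in $\{\pm1\}^r$. Attributes take values $\pm1$.

### D.1 The encoder

Fix a smooth $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Require it to increase strictly on $[0,1]$, with $\chi(x)=x$ on $[\frac14,\frac34]$. For $\theta\in[0,1]$, define

$$\kappa(\theta)=\chi(8\theta-1)\big(1-\sigma^2h^{-1}(\theta/2)\big),\qquad\rho(\theta)=2h\Big(\frac{1-\kappa(\theta)}{\sigma^2}\Big)-2h(\sigma^{-2}),$$

with $\kappa=0$ for $\theta\le1/8$. Then $0\le\kappa<1$ and $|\kappa'|,|\kappa''|=O(1)$. The function $\rho$ is nondecreasing, vanishes on $[0,\frac18]$, and equals $\theta-2h(\sigma^{-2})$ on $[\frac14,1]$. Also $\rho'=O(r^3)$ and $|\rho''|=O(r^6)$.

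The pool is a disjoint union of *panels*. A panel has left and right sides of equal size and a family of edge-disjoint perfect matchings between them. Each matching $j$ has a smooth *selector* $\theta_j(w)\in[0,1]$. At most one selector per panel is positive at any $w$.

Give each image $x$ its own orthonormal basis vector $\mathbf b_x$. Embed a left image as $\mathbf b_x$. With $\kappa_j=\kappa(\theta_j(w))$, embed a right image $y$ as

$$\Big(1-\sum_j\kappa_j^2\Big)^{1/2}\mathbf b_y+\sum_j\kappa_j\mathbf b_{j(y)},$$

where $j(y)$ is its partner in matching $j$. Near any $w$, at most one $\kappa_j$ per panel is nonzero, so Lemma 2 applies with pairs as blocks.

Let $c_j$ be the average of $-a_xa_y$ over matching $j$. A panel occupying a fraction $\nu$ of the pool contributes

$$\frac\nu4\sum_j(1+c_j)\,\rho(\theta_j)\tag{2}$$

to $\bar H$, plus a locally constant term of size at most $\nu h(\sigma^{-2})$.

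### D.2 The attributes

**Hint panels.** There are $r$ of these, each of mass $1/(4r)$. By [20], there is a $T$-regular graph of girth at least $r$ on at most $4T^r$ vertices. Each hint panel is a copy of its bipartite double cover, split into $T$ perfect matchings called colors. The girth forces at least $T^8$ vertices on each side.

In panel $i$, give each edge $e$ an independent uniform sign $u_e$. If $e$ has color $t$, its left endpoint receives $u_e$ and its right endpoint receives $-s_{t,i}u_e$. Given these signs, attributes are independent with

$$\mathbb Ea_x=r^{-2}\sin\Big(T^{-1/2}\sum\text{signs received by }x\Big).$$

Given the keys, the correlation $c_{t,i}$ of color $t$ has mean $\beta s_{t,i}$, where

$$\beta=r^{-4}\sin^2(T^{-1/2})\cos^{2T-2}(T^{-1/2})=\Theta(r^{-4}/T).$$

Each summand of $c_{t,i}$ is dependent on fewer than $2T$ summands, so its variance is at most $2T^{-7}$.

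**Lock panels.** There are $T$ of these, each of mass $1/(4T)$. Both sides are copies of $\{\pm1\}^r$. Matching $s$ joins $x$ to the coordinatewise product $x\odot s$. In panel $t$, left attributes are independent uniform signs, and the right image $x\odot s_t$ has attribute $-a_x$. Thus matching $s_t$ has correlation $1$. Every other correlation is an average of $2^{r-1}$ independent uniform signs.

**Public panel.** This has mass $1/2$ and one matching, whose pairs all have opposite attributes.

We obtain these masses by taking disjoint copies of each panel with identical attributes. An annotation of a copy is equivalent to one of the original. This can be done with $n\ge T^8$ and $\log n=O(r^2)$, so $\zeta\le T^{-10}$.

By Chebyshev's and Hoeffding's inequalities and a union bound, with probability $1-o(1)$ every correlation is within $T^{-2}$ of its mean given the keys. Call this event $\mathcal G$.

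### D.3 The selectors

For $s\in\{\pm1\}^r$, let $\mu_s(v)=-\log\sum_ie^{-s_iv_i}$. Then

$$\min_is_iv_i-\log r\le\mu_s(v)\le\min_is_iv_i.$$

In particular, $\mu_s(v)>0$ forces $s=\operatorname{sign}v$. Also $\partial_i\mu_s=s_ip_i$, where $p_i=e^{\mu_s-s_iv_i}$ is a probability vector, and $\|\nabla^2\mu_s\|\le1$.

Matching $s$ of lock panel $t$ has selector $\chi(\mu_s(v_t))$. Put $\varphi=\rho\circ\chi$. This function is nondecreasing, lies in $[0,1]$, vanishes on $(-\infty,0]$ and is constant on $[1,\infty)$. It has slope $1$ on $[\frac14,\frac34]$, and $\varphi(\frac34)\ge\frac12$.

Define

$$\omega(v)=\Big(1-\sum_s\chi\big(2\mu_s(v)-\tfrac12\big)\Big)\Big(1-\chi\big(2(\|v\|-r)-\tfrac12\big)\Big),$$

$$\gamma_t(w)=\chi\Big(2\omega(v_t)-1-2\sum_{t'<t}\omega(v_{t'})\Big).$$

Color $t$ of hint panel $i$ has selector

$$\theta_{t,i}=\gamma_t\cdot\Big(\frac58+\frac{v_{t,i}}{8r}\Big).$$

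If $\gamma_t>0$, then $\omega(v_t)>\frac12$ and $\sum_{t'<t}\omega(v_{t'})<\frac12$. So at most one $\gamma_t$ is positive. For that $t$ we have $\|v_t\|\le r+1$, which gives $\theta_{t,i}\in[0,1]$.

The function $\omega$ lies in $[0,1]$ and has bounded Hessian, so $\|\nabla\omega\|^2=O(\omega)$. On the support of $\gamma_t$ we have $\sum_{t'\le t}\omega(v_{t'})\le\frac32$. The argument of $\chi$ in $\gamma_t$ therefore has bounded gradient there, and its block-diagonal Hessian is also bounded. Hence all hint and lock selectors have gradients and Hessians of norm $O(1)$.

The public selector is $1-4U$, where

$$U=\frac1{16r}\sum_{t,i}\rho(\theta_{t,i})+\frac1{32T}\sum_t\Big[3\sum_s\varphi(\mu_s(v_t))+\chi(\|v_t\|-r)\Big].$$

Since $0\le U\le3/16$, this selector lies in $[\frac14,1]$. By (2), the public panel contributes $U$ to $-\bar H$, up to a constant. The encoder does not depend on the keys, and $G_1=O(r^3)$, $G_2=O(r^6)$.

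Locally, each image has a nonzero similarity with at most one other image. Thus $F_{\rm GCL}$ varies by $O(1/n)$ and has gradient of norm $O(G_1/n)$. Summing (2) and applying Lemma 2, we obtain on $\mathcal G$

$$\Phi=\text{const}+\frac{\Psi}{32T}+\mathrm{err},\qquad|\mathrm{err}|+\|\nabla\mathrm{err}\|=O(r^3/T^2),\tag{3}$$

where $\Psi=\sum_tS_{s_t}(v_t)-W$ and

$$S_s(v)=\sum_{s'\ne s}\varphi(\mu_{s'}(v))-\varphi(\mu_s(v))+\chi(\|v\|-r),\qquad W=\frac{2\beta T}r\sum_{t,i}s_{t,i}\,\rho(\theta_{t,i}).$$

Only one $t$ contributes to $W$ at any point, so $|W|=O(r^{-4})$ and $\|\nabla W\|=O(1/r)$.

### D.4 Every solution reveals many keys

**Lemma 3.** *For large $r$ and all $s,v$:*

*(a) If $0<\omega(v)<1$, then $\|\nabla S_s(v)\|\ge(2r)^{-1/2}$.*

*(b) If $\omega(v)=1$, then $\|\nabla S_s(v)-\delta s\|\ge\delta/3$ for every $\delta>0$.*

*(c) If $\omega(v)=0$ and $\operatorname{sign}v\ne s$, then $S_s(v)\ge1/2$. In all cases $S_s(v)\ge-1$, and $S_s(0)=0$.*

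*Proof.* (a) At most one $\mu=\mu_{s'}(v)$ is positive. The gradient is therefore a sum of at most two terms, $\pm\varphi'(\mu)\nabla\mu$ and $\chi'(\|v\|-r)\,v/\|v\|$. Since $0<\omega<1$, at least one of the coefficients $\varphi',\chi'$ equals $1$. Also $\|\nabla\mu\|\ge r^{-1/2}$.

If both terms are nonzero, then $0<\mu<1$ and $\|v\|\ge r$. In that case

$$0\le v^\top\nabla\mu=\mu-\sum_ip_i\log p_i\le1+\log r.$$

The absolute cosine between the two terms is at most $(1+\log r)/\sqrt r\le1/2$. The squared norm of their sum is then at least half the sum of their squared norms.

(b) Let $f_i=s_i\partial_iS_s-\delta$. If $s_iv_i\le0$ for some $i$, every term of $s_i\partial_iS_s$ is nonpositive, so $f_i\le-\delta$. Otherwise $\operatorname{sign}v=s$ and

$$f_i=b|v_i|-\varphi'(\mu_s)p_i-\delta,\qquad b=\chi'(\|v\|-r)/\|v\|\ge0.$$

If $b=0$, again $f_i\le-\delta$. If $b>0$, let $i$ and $j$ index the smallest and largest absolute coordinates. Then $|v_j|\ge\sqrt r$, while $\omega=1$ gives $|v_i|\le\frac14+\log r$. So $x=|v_i|/|v_j|\le\frac12$. Since $p_i\ge p_j$,

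$$xf_j-f_i=\varphi'(\mu_s)(p_i-xp_j)+\delta(1-x)\ge\delta/2.$$

Hence $\max(|f_i|,|f_j|)\ge\delta/3$.

(c) If $\omega=0$, either some $\mu_{s'}\ge\frac34$ or $\|v\|-r\ge\frac34$. If also $\operatorname{sign}v\ne s$, the negative term of $S_s$ vanishes and a positive term is at least $1/2$. The remaining claims follow from $0\le\varphi\le1$ and $\mu_s(0)<0$. ∎

Set $\delta=\beta T/(4r^2)=\Theta(r^{-6})$ and $\epsilon_T=\delta/(200T)$. Suppose $\mathcal G$ holds and $w$ is an $\epsilon_T$-solution. By (3), $\|\nabla\Psi(w)\|<\delta/3$.

Lemma 3(a) and $\|\nabla W\|=O(1/r)$ imply that every $\omega(v_t)$ is $0$ or $1$. These are extreme values of $\omega$, so every $\gamma_t$ has zero gradient at $w$.

Suppose $t$ is the first index with $\omega(v_t)=1$. Then $\gamma_t=1$ and all other $\gamma_{t'}$ vanish. Consequently $\nabla_{v_t}W=\delta s_t$, and Lemma 3(b) gives $\|\nabla\Psi\|\ge\delta/3$, a contradiction. Hence $\omega(v_t)=0$ for all $t$.

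The descent condition and (3) now give $\sum_tS_{s_t}(v_t)\le o(1)$. By Lemma 3(c),

$$\#\{t:\operatorname{sign}v_t=s_t\}\ge T/4.\tag{4}$$

### D.5 Few annotations reveal few keys

Consider an algorithm with at most $k=T^3$ annotations. Let $m_t$ count the color-$t$ edges, over all hint panels, that have both endpoints annotated. Then

$$\sum_tm_t\le2k.$$

Otherwise, repeatedly deleting annotated vertices of degree at most $2$ would leave a subgraph of minimum degree at least $3$. Such a subgraph has a cycle of length at most $2\log_2k+2<r$, contrary to the girth.

Let $P$ be the law of the experiment, and fix $t$. Define $Q_t$ by giving the right endpoints of color-$t$ edges fresh independent uniform signs. Condition on the keys, the lock attributes, the signs of all other colors and the algorithm's coins. These have the same law under $P$ and $Q_t$.

Under either law, the color-$t$ edges now partition the hint attributes into independent pairs. The single-attribute marginals agree, and their probabilities lie in $[\frac14,\frac34]$. The two members of a pair are independent under $Q_t$. Under $P$, their covariance has absolute value at most $r^{-4}/T$, because sine is $1$-Lipschitz.

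The conditional law of an answer therefore differs between $P$ and $Q_t$ only when that answer completes a pair. Its probabilities then differ by at most $r^{-4}/T$. Bounding KL divergence by $\chi^2$ divergence and using the chain rule gives

$$\mathrm{KL}(P\|Q_t)\le\frac{6\,\mathbb E_Pm_t}{r^8T^2}$$

for the joint law of the keys, coins and answers.

Under $Q_t$, the key $s_t$ affects only lock panel $t$. Compare this with the experiment in which all attributes of that panel are independent uniform signs. The two can be coupled until the algorithm has queried both a left image $x$ and the right image $x\odot s_t$. In the comparison experiment, the entire run is independent of $s_t$. Its queried pairs and its output name at most $k^2+1$ candidate keys. Therefore

$$Q_t(\operatorname{sign}v_t=s_t)\le(k^2+1)2^{-r}\le2T^{-2}.$$

Pinsker's and Jensen's inequalities yield

$$\frac1T\sum_tP(\operatorname{sign}v_t=s_t)\le\frac2{T^2}+\sqrt{\frac{6k}{r^8T^3}}=O(r^{-4}).$$

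By Markov's inequality, (4) holds with probability $o(1)$. Since $P(\mathcal G)=1-o(1)$, the algorithm finds an $\epsilon_T$-solution with probability $o(1)$.

If an algorithm has expected cost at most $T^3/10$ on every assignment, truncating it at $T^3$ annotations loses at most $1/10$ in success probability. It therefore cannot succeed with probability $1/2$ on every assignment.

Finally, given $\epsilon$, take the largest $T$ with $\epsilon_T\ge\epsilon$. Then $T=\Theta(\epsilon^{-1}\log^{-6}(1/\epsilon))$, and every $\epsilon$-solution is an $\epsilon_T$-solution. This proves Theorem 3. ∎
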